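# Funnel Control without Definiteness: P-Matrix Gains and Vanishing Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which input gains are tolerated by the model-free funnel controller of the KDF motion-planning framework of Verginis, Dimarogonas and Kavraki. The plants are unknown strict-feedback systems with measured state and unconstrained input. Each gain is the product of a piecewise continuous matrix $G$ and a bounded, measurable, nonnegative diagonal factor $\Lambda(t)$. The original theorem requires uniformly positive definite gains. We prove that the same controller, with diagonal control gains, keeps the errors in their funnels with bounded signals under two weaker conditions. Firstly, the principal minors of $G$ are positive, uniformly on bounded sets of states. Secondly, the short-time averages of $\Lambda$ do not vanish too fast. The gains may thus have eigenvalues in both half-planes and be singular at unknown instants. For locally Lipschitz $G$ and finite horizons, both conditions are exact for this controller. If the second fails, a bounded disturbance defeats it. If the first fails at a single point at a positive time, the same happens for a suitable reference and a factor $\Lambda$ that satisfies the second.

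## I. Introduction

Safe execution of a planned path is a basic requirement for robots whose dynamics are poorly known. Funnel control [2] and low-complexity prescribed performance control [3] meet it without a model, by letting the feedback diverge at a user-defined error bound. The KDF framework [1] builds a kinodynamic planner on this idea. Its main theorem states that a componentwise barrier feedback confines an unknown strict-feedback system to a box around the planned trajectory, provided that every input gain satisfies $g_i+g_i^\top\succeq\underline\lambda I\succ0$.

In this paper we keep that controller and replace the hypothesis. We show that the relevant notion is that of a *P-matrix*, that is, a matrix whose principal minors are all positive. We also remove the uniform lower bound on the gain and find the exact rate at which an actuator may lose its effect.

Definiteness is the standard hypothesis of multivariable funnel control. The high-gain property of [4] allows an unknown sign, but for a constant gain it amounts to sign-definiteness. Recent results on manifolds [5] and on general time-varying constraints [6] also assume definite gains. Unknown control directions are further treated in [7]. A weaker hypothesis asks that $Qg+g^\top Q$ be definite for an auxiliary matrix $Q=Q^\top\succ0$. It is used in [8] together with known bounding functions, and a neural design with guaranteed performance based on auxiliary matrices is given in [9]. This hypothesis still places the whole spectrum of $g$ in one half-plane. Known signs of the leading principal minors suffice in [10], but the conclusion there is local ultimate boundedness, with no prescribed funnel. Loss of actuation is studied in [11], under an input limit, for a scalar effectiveness factor, a definite gain and known bounds.

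Our results are the following.

1. Every componentwise barrier law, including that of [1], succeeds for piecewise continuous, uniformly P-matrix gains multiplied by effectiveness factors that obey an averaged lower bound (Theorem 1).
2. The averaged bound is necessary at every finite time, and a negative principal minor at a point of continuity defeats every barrier law. For the law of [1] and locally Lipschitz gains, we obtain an equivalence on finite horizons (Theorem 2, Corollary 1).
3. For factors bounded away from zero and uniformly continuous gains, the input of [1] grows only linearly with a matched disturbance. In this setting we also treat square-integrable disturbances on finite horizons and, with a modified law, unknown actuator signs (Section III-C).

The necessity statements concern barrier laws, not all conceivable controllers. In particular, the classes of [8] and [10] contain some matrices that are not P-matrices.

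The layer-by-layer induction is that of [3] and [1]. Within a layer, we replace the Lyapunov argument by an estimate that runs backward in time from a corner of the box. It is modeled on the oscillation inequality for the Skorokhod problem with a completely-S reflection matrix [12], [13]. Similar weighted sums appear in the study of oblique repulsion in a quadrant [14] and of bounded Lotka–Volterra systems [15, Ch. 15]. No result of [12]–[15] is needed in the proofs.

## II. Problem Formulation

Throughout, $|\cdot|$ is the 1-norm, $\|\cdot\|$ is the induced matrix norm, and vector inequalities are entrywise. The principal submatrix of $H$ with index set $J$ is $H_{JJ}$.

Let $q_1\in\mathbb T:=\mathbb R^{n_{tr}}\times(\mathbb R/2\pi\mathbb Z)^{n_r}$ be the configuration, with $n=n_{tr}+n_r$. Let $q_2,\dots,q_k\in\mathbb R^n$ and $\bar q_i:=(q_1,\dots,q_i)$. On a horizon $[0,T)$, $0<T\le\infty$, we consider

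$$\dot q_i=f_i(\bar q_i,t)+G_i(\bar q_i,t)\Lambda_i(t)\,q_{i+1},\qquad i=1,\dots,k,\tag{1}$$

where $k\ge1$, $q_{k+1}:=u$, and $\Lambda_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{in})$. We call the $i$th equation *layer* $i$. None of $f_i,G_i,\Lambda_i$ is known. The model of [1] is the case $\Lambda_i=I$.

**Assumption 1.** The maps $f_i,G_i$ are continuous in $\bar q_i$, measurable in $t$, and bounded on $\mathcal K\times[0,T)$ for every compact $\mathcal K$. The factors $\gamma_{ij}$ are measurable, bounded and nonnegative.

**Assumption 2.** For every $i$, every compact $\mathcal K$ and every $\tau\in(0,T]$, there is $a<\tau$ such that, on $\mathcal K\times[a,\tau)$, the map $G_i$ is uniformly continuous and its principal minors are bounded below by a positive constant.

The value $\tau=\infty$ is included when $T=\infty$. For a continuous $G_i$ on a compact horizon, Assumption 2 just says that $G_i(\bar q_i,t)$ is a P-matrix for $t>0$. It also allows finitely many jumps in time.

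A *width* is a bounded Lipschitz function $\beta:[0,T)\to\mathbb R$ with $\inf\beta>0$. For a rotational coordinate of $q_1$ we also require $\sup\beta<\pi$, and we represent angle differences in $(-\pi,\pi]$. The chordal funnel $1-\cos e<\rho$ of [1] has width $\beta=\arccos(1-\rho)$.

**Problem 1.** Given a bounded Lipschitz reference $q_{\rm d}$ and widths $\beta_{1j}$, keep the error $e_1:=q_1-q_{\rm d}$ in the box $|e_{1j}|<\beta_{1j}$, $j=1,\dots,n$, with bounded state and input, by a feedback that does not use $f_i$, $G_i$ or $\Lambda_i$.

## III. Main Results

Section III-A describes the control laws and states that they solve Problem 1. Section III-B gives the converse. Section III-C contains quantitative and robustness results, and Section III-D returns to motion planning.

### A. Control Design

Choose widths $\beta_{ij}$ for all layers, set $\alpha_0:=q_{\rm d}$, and define recursively

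$$e_i:=q_i-\alpha_{i-1},\qquad \alpha_{ij}:=-\phi_{ij}(e_{ij},t),\qquad u:=\alpha_k.\tag{2}$$

We write $\phi_i=(\phi_{i1},\dots,\phi_{in})^\top$ and call $d_{ij}:=\beta_{ij}-|e_{ij}|$ the *margins*. A state is *admissible* if all its margins are positive. If $e_1(0)$ lies in its box, the widths of layers $2,\dots,k$ can be chosen in turn to make the initial state admissible.

**Definition 1.** The feedback (2) is a *barrier law* if there are $c_0\ge1$ and $0<d_0<\frac12\min_{i,j}\inf\beta_{ij}$ such that each $\phi=\phi_{ij}$, with $\beta=\beta_{ij}$, has the following properties.

- For every $\delta>0$, $\phi$ is bounded and Lipschitz on $\{(e,t):\beta(t)-|e|\ge\delta\}$.
- There is a continuous nonincreasing *profile* $\psi=\psi_{ij}:(0,d_0]\to(0,\infty)$, with $\psi(0^+)=\infty$, such that

$$\psi(d)\le\operatorname{sgn}(e)\,\phi(e,t)\le c_0\psi(d)\quad\text{whenever }d=\beta(t)-|e|\in(0,d_0].\tag{3}$$

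The controller of [1] with diagonal control gains, which we call the *KDF law*, uses

$$\phi=\frac{2K\beta}{\beta^2-e^2}\ln\frac{\beta+e}{\beta-e}\tag{4a}$$

in all channels except the rotational ones of layer 1, where it uses

$$\phi=\frac{K\sin e}{\cos e-\cos\beta}.\tag{4b}$$

Here $K=K_{ij}>0$ is arbitrary. This is a barrier law. The profile of (4a) is a multiple of $d^{-1}\ln(1/d)$. That of (4b) is a multiple of $d^{-1}$, because $\cos e-\cos\beta=2\sin\frac{\beta+|e|}2\sin\frac d2$.

The condition on $\Lambda_i$ compares the profiles with the averages

$$\Gamma_{ij}(\tau,s):=\frac1s\int_{\tau-s}^{\tau}\gamma_{ij}(t)\,dt,\qquad\Gamma_{ij}(\infty,s):=\liminf_{\tau\to\infty}\Gamma_{ij}(\tau,s).$$

**Assumption 3.** For all $i,j$, all $\tau\in(0,T]$ and all $L\ge1$,

$$\limsup_{s\downarrow0}\ \psi_{ij}(Ls)\,\Gamma_{ij}(\tau,s)=\infty.\tag{5}$$

Solutions are Carathéodory solutions with positive margins, and they need not be unique. A law *succeeds* if every maximal solution from an admissible initial state is defined on $[0,T)$ and has its margins bounded below by a positive constant. All of $q_i$, $\alpha_i$ and $u$ are then bounded. If $T<\infty$, these bounds extend to $t=T$ by continuity.

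**Theorem 1.** *Under Assumptions 1–3, the barrier law (2) succeeds. In particular, it solves Problem 1.*

*Proof.* See Appendix A. ∎

**Remark 1 (Relation to [1]).** We read the piecewise continuity assumed in [1] in the usual sense, namely joint continuity in state and time up to each of finitely many jumps. If $G_i+G_i^\top\succeq\underline\lambda I$, every eigenvalue of $(G_i)_{JJ}$ has real part at least $\underline\lambda/2$. Hence $\det(G_i)_{JJ}\ge(\underline\lambda/2)^{|J|}$, and Assumption 2 holds. Assumption 3 is trivial for $\Lambda_i=I$. Thus Theorem 1 contains [1, Theorem 1] with diagonal control gains. Example 3 shows that general non-diagonal control gains cannot be allowed.

**Remark 2 (Vanishing actuation).** If $\inf\gamma_{ij}>0$, then (5) holds for every profile, however irregular $\gamma_{ij}$ is. If $T<\infty$ and $\gamma_{ij}=|t-t^*|^p$ with $0<t^*<T$ and $p>0$, then $\Gamma_{ij}(t^*,s)=s^p/(p+1)$. So (5) holds exactly for $p\le1$ under (4a), and exactly for $p<1$ under (4b). The barrier $\phi=e\exp(1/(\beta-|e|))$ admits every $p$.

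**Remark 3 (Mechanism).** Near a face or corner of the box, only the channels $j\in J$ with small margin push hard. They act on their own margins through $S(G_i)_{JJ}S$, where $S$ is a diagonal matrix of signs. The P-property provides a positive combination of these margins that every one of these pushes increases. Stability of $-G_i$ plays no role, and convergence of the error to zero is not asserted.

### B. Necessity of the Assumptions

A law is *defeated*, for a given plant and reference, if the following holds for every admissible initial state. One can add bounded measurable disturbances $w_l(t)$ to the drifts $f_l$ so that some solution has a margin with infimum zero on a bounded time interval. By (2) and (3), the state or the input is then unbounded.

**Theorem 2.** *Let Assumption 1 hold, and fix a barrier law and a layer $i$.*

*(a) If (5) fails for some $j$, some $L$ and some finite $\tau\in(0,T]$, then the law is defeated for every reference.*

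*(b) Suppose that $G_i$ is continuous at a point $(z,\tau)$, $0<\tau<T$, and has a negative principal minor there. Then the law is defeated for some constant reference, whatever $\Lambda_i$ is.*

*(c) Suppose that the law is the KDF law, that $G_i$ is Lipschitz near $(z,\tau)$, $0<\tau<T$, and that $G_i(z,\tau)$ is not a P-matrix. Then the law is defeated for some constant reference and some bounded continuous $\Lambda_i\ge0$ that satisfies Assumption 3 and is singular only at $t=\tau$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let Assumption 1 hold on $[0,\infty)$, let the $G_i$ be locally Lipschitz in state and time, and fix the widths and gains of the KDF law.*

*(i) The law succeeds on every finite horizon, for all references, all bounded disturbances and all $\Lambda_i$ satisfying Assumption 3, if and only if every $G_i(\bar q_i,t)$ with $t>0$ is a P-matrix.*

*(ii) In that case, for given $\Lambda_i$, it succeeds on every finite horizon for all bounded disturbances if and only if (5) holds for all $i,j,L$ and all finite $\tau$.*

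*Proof.* The pointwise P-property gives Assumption 2 on finite horizons, by compactness of $\mathcal K\times[\tau/2,\tau]$. Sufficiency in both parts is then Theorem 1. Necessity is Theorem 2(c) for (i) and Theorem 2(a) for (ii). ∎

If $\Lambda_i=I$ is imposed, our results show that positive principal minors suffice and that nonnegative ones are necessary. We do not decide the case of a zero minor with $\Lambda_i=I$.

### C. Input Size and Robustness

In this subsection we assume the following uniform condition.

**(U)** Assumption 1 holds, Assumption 2 holds with $[a,\tau)=[0,T)$, and $\underline\gamma\le\gamma_{ij}\le\bar\gamma$ for constants $0<\underline\gamma\le\bar\gamma$.

**Theorem 3.** *Assume (U) and $k\ge2$. Fix the KDF law, a reference and an admissible initial state. There is a constant $C_u$ such that, for all $\Lambda_i$ within the bounds of (U) and every bounded measurable $w$ added to $f_k$, every solution satisfies*

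$$\|u\|_\infty\le C_u(1+\|w\|_\infty).$$

**Proposition 1.** *Assume (U) and $T<\infty$. The KDF law succeeds when arbitrary disturbances in $L^2(0,T)$ are added to $f_1,\dots,f_k$. This is false for $L^p(0,T)$, for every $1\le p<2$.*

The last result combines our estimates with the sign-probing idea of [16], used for funnel control in [4]. The case $\Sigma_i=\pm I$ covers uniformly continuous, uniformly sign-definite gains of unknown sign.

**Proposition 2.** *Assume (U), and replace $G_i\Lambda_i$ in (1) by $G_i\Lambda_i\Sigma_i$, where $\Sigma_i$ is an unknown constant diagonal matrix with entries $\pm1$. Use (4a) in every channel, and replace $\alpha_{ij}$ in (2) by*

$$\alpha_{ij}:=-\sin\!\big(2^j\ln\ln(3+|\phi_i|)\big)\,\phi_{ij}.$$

*Then the resulting law succeeds.*

These three results are proved in Appendix C.

### D. Motion Planner

The planner of [1] supplies a trajectory $q_{\rm d}$ whose surrounding box is free of obstacles. Safety then depends on the controller only through confinement to that box. By Theorem 1, the KDF safety guarantee therefore holds under Assumptions 1–3, with no change to the planner, its clearance or the controller.

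## IV. Examples

**Example 1 (Spectrum in both half-planes).** The matrix

$$G=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}$$

has determinant $28$, and its other principal minors equal $1$. So Theorem 1 allows it in any layer. Its eigenvalues are $4$ and $(-1\pm3\sqrt3\,\mathrm i)/2$. By Lyapunov's theorem, no $Q=Q^\top\succ0$ makes $QG+G^\top Q$ definite of either sign.

Radial funnel controllers actually fail on this gain. Let $\dot q=Gu$ and $u=-\kappa(t)q$, with a locally integrable scalar $\kappa$ of arbitrary sign. Let $x$ and $y$ be the Euclidean lengths of the components of $q$ parallel and orthogonal to $(1,1,1)^\top$. Since $G$ is normal, $\dot x=-4\kappa x$ and $\dot y=\kappa y/2$, so $xy^8$ is constant. Hence $\|q\|_2^9\ge x(0)y(0)^8$, and no funnel around $0$ that shrinks below this level can be respected.

**Example 2 (Degraded motors).** A rigid manipulator has $G_1=\Lambda_1=I$, and $G_2$ is its inverse inertia matrix. Theorem 1 allows the effectiveness of each motor to vary measurably and independently, subject only to boundedness and (5). Such variations easily destroy definiteness. For $G_2=\begin{bmatrix}1&2\\2&5\end{bmatrix}$ and $\Lambda_2=\operatorname{diag}(1,0.2)$, the symmetric part of $G_2\Lambda_2$ is indefinite.

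**Example 3 (Non-diagonal control gains).** Take the same constant $G_2$ with $\Lambda_2=I$, and use the positive definite control gain $K_2=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}$ in the last layer, as the wording of [1] permits. The closed loop is that of the KDF law with plant gain $G_2K_2$. Since $(G_2K_2)_{11}=-1$, it is defeated by Theorem 2(b).

**Example 4 (Measurability of $G_i$ is not enough).** Let $\dot e=-G(t)\phi$ in $\mathbb R^2$, with two identical channels (4a) of constant width. Start with equal positive errors and $d_1+d_2\le d_0$, so that $\dot d=G\phi$. Use the P-matrix $G=\begin{bmatrix}1&-4\\0&1\end{bmatrix}$ until $\phi_1/\phi_2=2$, then its transpose until $\phi_1/\phi_2=1/2$, and repeat. Switching times cannot accumulate while the margins are bounded below. Moreover, $\dot d_1+\dot d_2\le-\min(\phi_1,\phi_2)\le-\psi(d_0)$. The law therefore fails in finite time.

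## V. Conclusion

We have shown that the funnel controller of KDF does not need definite or uniformly nonsingular gains. For piecewise continuous gains, uniformly positive principal minors and the averaged condition (5) suffice. For locally Lipschitz gains on finite horizons, they are necessary in the sense of Corollary 1. Zero minors with $\Lambda_i=I$, and the necessity of (5) at $\tau=\infty$, are not settled here.

## Appendix A: Proof of Theorem 1

Transposes and principal submatrices of a P-matrix $H$ are P-matrices, and so is $SHS$ for any diagonal sign matrix $S$. We use two classical facts, due to Fiedler and Pták and to Gale and Nikaido; see [17, Sec. 3.3].

- **(F1)** $H$ is not a P-matrix if and only if some $v\ne0$ satisfies $v_j(Hv)_j\le0$ for all $j$.
- **(F2)** If $H$ is a P-matrix, then some $y>0$ satisfies $y^\top H>0$.

With $e_{k+1}:=0$, equations (1) and (2) give, almost everywhere,

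$$\dot e_i=b_i-G_i\Lambda_i\phi_i,\qquad b_i:=f_i+G_i\Lambda_ie_{i+1}-\dot\alpha_{i-1}.\tag{6}$$

We first study one layer and drop its index. Let $\mathcal H$ be a compact set of P-matrices, and let $\omega$ be nondecreasing with $\omega(0^+)=0$. Consider a locally absolutely continuous $e$, with positive margins, such that

$$\begin{gathered}\dot e=b-H\Lambda\phi(e,t),\qquad H(t)\in\mathcal H,\qquad |b|+|\dot\beta|\le B,\\ \|H(t)-H(t')\|\le\omega\big(B|t-t'|+|e(t)-e(t')|\big),\end{gathered}\tag{7}$$

where $B\ge1$.

**Lemma 1.** *There are $C\ge1$ and $r\in(0,d_0]$, depending only on $\mathcal H$, $\omega$ and $d_0$, with the following property. Let (7) hold on $[t_1,t_2]$. Let $J\ne\emptyset$, $D:=\max_{j\in J}d_j$, $\delta\in(0,r]$ and $M\ge B$, and suppose that*

$$\sum_{l\notin J}\gamma_l|\phi_l|\le M\quad\text{whenever }D<\delta.\tag{8}$$

*If $\eta\ge D(t_2)+M(t_2-t_1)$ and $C\eta<\delta$, then $D\le C\eta$ on $[t_1,t_2]$, and*

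$$\psi_j(C\eta)\int_{t_1}^{t_2}\gamma_j\,dt\le C\eta\qquad\text{for all }j\in J.\tag{9}$$

*Proof.* Put $h:=\max\{1,\max_{\mathcal H}\|H\|\}$ and $\mu_j:=\gamma_j|\phi_j|$. Since $D(t_2)<d_0$, the entries $e_j(t_2)$, $j\in J$, are nonzero. Let $S$ be the diagonal matrix of their signs, and set $R(t):=SH_{JJ}(t)S$.

Consider the function $R\mapsto\max_y\min_j(y^\top R)_j$, where $y$ ranges over probability vectors. It is continuous, and it is positive on P-matrices by (F2). There are only finitely many pairs $(J,S)$. Hence there are $c>0$, depending only on $\mathcal H$, and a probability vector $y$ such that $y^\top R(t_2)\ge2c\mathbf 1^\top$. Choose $r\in(0,d_0]$ with $\omega(r)\le c$, and define

$$C:=3h+\frac{2h^2}c,\qquad A(t):=D(t_2)+h\int_t^{t_2}\big(3M+|\mu_J|\big).$$

Where $D<\delta$, conditions (7) and (8) give

$$B+|\dot e|+|\dot\beta|\le h(3M+|\mu_J|).\tag{10}$$

Take any $t\in[t_1,t_2]$ with $A(t)<\delta$. Then $D<\delta$ on $[t,t_2]$. Otherwise, at the last time $t'\in[t,t_2]$ with $D(t')=\delta$, inequality (10) would give $\delta\le A(t')\le A(t)$. Integrating (10), we obtain for all $t'\in[t,t_2]$

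$$D(t')\le A(t'),\qquad B(t_2-t')+|e(t')-e(t_2)|\le A(t')<r.$$

On $[t,t_2]$, therefore, the signs of the $e_j$, $j\in J$, are constant, $(\Lambda\phi)_J=S\mu_J$, and $y^\top R\ge c\mathbf 1^\top$. From

$$\dot d_J=R\mu_J+\dot\beta_J-Sb_J+SH_{JJ^c}(\Lambda\phi)_{J^c}$$

we get $y^\top\dot d_J\ge c|\mu_J|-2hM$. We integrate this over $[t,t_2]$ and use $d_J(t)>0$, which yields

$$c\int_t^{t_2}|\mu_J|\le D(t_2)+2hM(t_2-t)\le2h\eta.$$

Consequently $A(t)\le3h\eta+2h^2\eta/c=C\eta$.

We have shown that the continuous function $A$ takes no value in $(C\eta,\delta)$. As $A(t_2)\le\eta$, it follows that $A\le C\eta$ on all of $[t_1,t_2]$. Thus $D\le C\eta$ there, and $\int_{t_1}^{t_2}|\mu_J|\le C\eta$. Finally, (3) gives $\mu_j\ge\gamma_j\psi_j(C\eta)$ for $j\in J$, which proves (9). ∎

We now prove the theorem. The closed loop satisfies the Carathéodory conditions on the relatively open set where all margins are positive, so maximal solutions exist [18, Ch. 2]. Fix one, defined on $[0,\tau)$ with $\tau\le T$. All errors $e_i$ are bounded, because the widths are.

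*Step $i\in\{1,\dots,k\}$.* Suppose that $\bar q_{i-1}$ and $\alpha_{i-1}$ are bounded and Lipschitz on $[0,\tau)$. For $i=1$ this is the hypothesis on $q_{\rm d}$. Then $q_i=e_i+\alpha_{i-1}$ is bounded, so $\bar q_i$ stays in a compact set and $b_i$ is bounded. For large $B$, the distance between $(\bar q_i(t),t)$ and $(\bar q_i(t'),t')$ is at most $B|t-t'|+|e_i(t)-e_i(t')|$. By Assumption 2, condition (7) holds on some interval $[a,\tau)$, with $H(t)=G_i(\bar q_i(t),t)$.

Suppose that some margin of this layer has infimum zero. Choose $J$ maximal, under inclusion, such that $D=\max_{j\in J}d_{ij}$ has infimum zero on $[0,\tau)$. By maximality, there is $\delta\in(0,r]$ with $\max\{D,d_{il}\}\ge\delta$ at all times, for every $l\notin J$. Hence (8) holds for some $M\ge B$. Since $D$ is continuous and positive, there are times $t_\nu\to\tau$ with $D(t_\nu)\to0$.

Put $L:=2CM$, and fix $0<s<\min\{\tau-a,\delta/L\}$. For large $\nu$, Lemma 1 applies on $[t_\nu-s,t_\nu]$ with $\eta=2Ms$. For $j\in J$ it gives $\psi_{ij}(Ls)\Gamma_{ij}(t_\nu,s)\le L$. Letting $\nu\to\infty$, we obtain

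$$\psi_{ij}(Ls)\,\Gamma_{ij}(\tau,s)\le L,$$

whether $\tau$ is finite or infinite. This holds for all small $s$ and contradicts (5).

So the margins of layer $i$ are bounded below, and $\alpha_i$ is bounded. By (6), $e_i$ is Lipschitz. So are $q_i$ and, by Definition 1, $\alpha_i$. This completes the step.

*Continuation.* After step $k$, the state is Lipschitz and all margins are bounded below. If $\tau<T$, the state has an admissible limit at $\tau$ and the solution can be extended, contrary to maximality. Hence $\tau=T$. ∎

## Appendix B: Proof of Theorem 2

By (2), the errors $e_1,\dots,e_i$ and the time determine $\bar q_i$. We always evaluate $G_i$ at this state. The next lemma turns a prescribed error curve into a disturbance.

**Lemma 2.** *Let $0<t_1<t_2\le T$ with $t_2<\infty$. On $[t_1,t_2)$, let $e_1,\dots,e_{i-1}$ be constant, with margins bounded below by a positive constant. Let $e_i$ be locally absolutely continuous with positive margins, one of which has infimum zero. If*

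$$\zeta:=\dot e_i+G_i\Lambda_i\phi_i(e_i,t)$$

*is essentially bounded, then the law is defeated.*

*Proof.* Given an admissible initial state, extend $e_1,\dots,e_i$ to $[0,t_1]$ by interpolating each ratio $e_{lj}/\beta_{lj}$ linearly from its initial value. This keeps $\zeta$ bounded and prescribes $\bar q_i$ and $\alpha_i$ on $[0,t_2)$. With these signals given, solve the undisturbed layers $i+1,\dots,k$ on a maximal interval $[0,t_3)\subset[0,t_2)$. If $i=k$, take $t_3=t_2$.

For $l\le i$ and $t<t_3$, set $w_l:=\dot q_l-f_l-G_l\Lambda_lq_{l+1}$. Set $w_l:=0$ in all other cases. For $l<i$, every term of $w_l$ is bounded. The remaining disturbance

$$w_i=\zeta+\dot\alpha_{i-1}-f_i-G_i\Lambda_ie_{i+1}\tag{11}$$

is bounded too. We have constructed a solution of the disturbed closed loop on $[0,t_3)$. If $t_3=t_2$, a margin of layer $i$ has infimum zero. If $t_3<t_2$, maximality forces the same in a higher layer. ∎

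Below we drop the index $i$ from $e,d,\beta,\phi,\psi,\gamma,\Gamma,\Lambda$, so that subscripts on these symbols denote channels. We write $\sigma:=\tau-t$.

*Part (a).* By hypothesis, $\psi_j(Ls)\Gamma_j(\tau,s)\le C_1$ for all small $s$. On the range $2^{-\nu-1}s\le\sigma\le2^{-\nu}s$ we have $\psi_j(2L\sigma)\le\psi_j(L2^{-\nu}s)$. Summing over $\nu\ge0$ gives

$$\int_{\tau-s}^\tau\gamma_j\,\psi_j(2L\sigma)\,dt\le2C_1s.\tag{12}$$

Set the errors of the lower layers to zero, and let $\iota$ be the $j$th unit vector. For $t$ near $\tau$, let $\hat d$ be the projection of $\beta_j-e_j$ onto $[2L\sigma,d_0]$. Consider the terminal value problem

$$\dot e=(N+\dot\beta_j)\iota-\gamma_j\,\phi_j(\beta_j-\hat d,t)\,G_i\iota,\qquad e(\tau)=\beta_j(\tau^-)\iota.$$

Its right-hand side is continuous in $e$. By (3) and (12), it has an integrable bound for $|e-e(\tau)|\le1$. Carathéodory's theorem therefore gives a solution on a left neighborhood of $\tau$.

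The integral of the last term over $[t,\tau]$ has norm at most $C_2\sigma$, with $C_2$ independent of $N$. Choose $N:=2L+C_2$. Then

$$2L\sigma\le\beta_j-e_j\le(2L+2C_2)\sigma,$$

so the projection is inactive near $\tau$, and $d_j\to0$. The other entries of $e$ are $O(\sigma)$, so their feedback terms are bounded. Hence $\zeta$ is bounded, and Lemma 2 applies.

*Choice of the reference in (b) and (c).* Each part will specify a nonzero vector $\chi\in\{-1,0,1\}^n$, with support $J$. Let $e^*_j:=\chi_j\beta_j(\tau)$. At time $\tau$, each feedback function maps its open funnel interval onto $\mathbb R$. We can therefore choose constant errors in layers $i-1,\dots,1$, in this order, and then a constant reference, so that $e=e^*$ corresponds to $\bar q_i=z$ at time $\tau$. The margins of the lower layers are bounded below near $\tau$. Write $H(e,t)$ for the resulting value of $G_i$, and put $H^*:=G_i(z,\tau)$.

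*Part (b).* A real matrix with negative determinant has a negative eigenvalue. So $x^\top H^*_{JJ}=-\lambda x^\top$ for some $J$, some $x\ne0$ and some $\lambda>0$. The identity persists when $J$ is reduced to the support of $x$, which we do. Put

$$\chi_J:=\operatorname{sgn}x,\qquad S:=\operatorname{diag}\chi_J,\qquad y:=Sx/|x|>0.$$

Then $y^\top SH^*_{JJ}S=-\lambda y^\top$. Choose $c>0$ and a small neighborhood $\mathcal U$ of $(e^*,\tau)$ on which:

- $y^\top SH_{JJ}S\le-c\mathbf 1^\top$;
- $\operatorname{sgn}e_j=\chi_j$ and $d_j\le d_0$ for $j\in J$;
- the margins outside $J$ are bounded below.

Take a forward maximal solution, in $\mathcal U$ and with positive margins, of

$$\dot e=N\chi-H\Lambda\phi,\qquad e(\tau)=e^*-\epsilon\chi.$$

Let $\mu_j=\gamma_j|\phi_j|$. For $N$ and $C_1$ large enough, independently of $\epsilon>0$,

$$y^\top\dot d_J\le-c(1+|\mu_J|),\qquad1+|\dot e|\le C_1(1+|\mu_J|).$$

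The quantity $y^\top d_J$ starts at $\epsilon$ and stays positive. Hence the curve $(e(t),t)$ has length at most $C_1\epsilon/c$. For small $\epsilon$, it has finite lifetime and stays in a compact subset of $\mathcal U$. By maximality, one of its margins has infimum zero. Lemma 2 applies with $\zeta=N\chi$.

*Part (c).* By (F1), there is $v\ne0$ with $v_j(H^*v)_j\le0$ for all $j$. Put $\chi:=\operatorname{sgn}v$. On a short interval $[t_1,\tau)$, define

$$e_j(t):=\chi_j\big(\beta_j(t)-\sigma\big)+\tfrac43\sigma^{3/4}(H^*v)_j.$$

For $j\notin J$ we have $e_j\to0$, and we take $\gamma_j\equiv1$. For $j\in J$ we have

$$d_j=\sigma+\tfrac43\sigma^{3/4}|(H^*v)_j|\in[\sigma,C_1\sigma^{3/4}],$$

and we take $\gamma_j:=|v_j|\sigma^{-1/4}/|\phi_j(e_j,t)|$.

Both KDF profiles lie between multiples of $d^{-1}$ and $d^{-1}\ln(1/d)$. Hence $c_1\sigma^{7/8}\le\gamma_j\le C_2\sigma^{1/2}$ for $j\in J$, with $c_1>0$. Extend these factors by a constant to the left of $t_1$, and by $\min\{1,t-\tau\}$ for $t\ge\tau$. They are then continuous and bounded, and they vanish only at $\tau$. At that instant, $\psi_j(Ls)\Gamma_j(\tau,s)$ is at least a positive multiple of $s^{-1/8}$. So this layer satisfies Assumption 3.

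Finally, $\Lambda\phi=\sigma^{-1/4}v+O(1)$ and $\dot e=-\sigma^{-1/4}H^*v+O(1)$. The Lipschitz hypothesis gives $\|H-H^*\|=O(\sigma^{3/4})$. Therefore

$$\zeta=\sigma^{-1/4}(H-H^*)v+O(1)$$

is bounded, and Lemma 2 applies. ∎

## Appendix C: Proofs for Section III-C

**Lemma 3.** *Let (7) hold on an interval with initial time $t_0$, and let $0<\underline\gamma\le\gamma_j\le\bar\gamma$. Then the margins have a positive lower bound that depends only on the law, on $\mathcal H,\omega,B,\underline\gamma,\bar\gamma$, and on the initial margins. If all channels use (4a), then*

$$|\phi(e(t),t)|\le C_*\big(B+|\phi(e(t_0),t_0)|\big),\tag{13}$$

*where $C_*$ depends only on the law and on $\mathcal H,\omega,\underline\gamma,\bar\gamma$.*

*Proof.* Let $\psi:=\min_j\psi_j$. Let $\Phi(\delta)$ be the supremum of $|\phi_j|$ over all channels and all points of margin at least $\delta$. Put $\delta_{n+1}:=\min\{r,\min_jd_j(t_0)\}$. For $m=n,\dots,1$, set $M_m:=B+n\bar\gamma\Phi(\delta_{m+1})$, choose $x_m\in(0,\delta_{m+1}/2]$ with

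$$\psi(x_m)=\max\{\psi(\delta_{m+1}/2),\ 3CM_m/\underline\gamma\},$$

and put $\delta_m:=x_m/(2C)$.

We claim that, at every time, fewer than $m$ margins are below $\delta_m$. This is trivial for $m=n+1$. Assume it for $m+1$, and suppose that a set $J$ of $m$ margins is below $\delta_m$ at a time $t_2$. By the induction hypothesis, (8) holds with $\delta=\delta_{m+1}$ and $M=M_m$.

Apply Lemma 1 with $t_1:=\max\{t_0,t_2-\delta_m/M_m\}$ and $\eta:=2\delta_m$. It gives $D(t_1)\le x_m<\delta_{n+1}$, so $t_1>t_0$. The window thus has length $\delta_m/M_m$, and (9) yields $\psi(x_m)\le2CM_m/\underline\gamma$. This contradicts the choice of $x_m$ and proves the claim. The case $m=1$ says that all margins are at least $\delta_1$.

For (4a), take a common profile $\psi=c\,d^{-1}\ln(1/d)$, with $d_0<1$. Then $\Phi\le C_1\psi$ on $(0,d_0]$, and dividing the argument of $\psi$ by a fixed factor increases $\psi$ by at most a fixed factor. Hence

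$$\psi(\delta_m)\le C_2\big(B+\psi(\delta_{m+1})\big).$$

Moreover, (3) gives $\psi(\delta_{n+1})\le\psi(r)+|\phi(e(t_0),t_0)|$. Iterating $n$ times and using $|\phi|\le n\Phi(\delta_1)$ proves (13). ∎

*Proof of Theorem 3.* Repeat the induction of Appendix A with Lemma 3. A layer $i<k$ sees the higher layers only through $e_{i+1}$, which is bounded by its widths. So the bounds and Lipschitz constants of $\bar q_i$ and $\alpha_i$, $i<k$, do not depend on $w$ or on the choice of the $\Lambda_l$. In layer $k$, condition (7) then holds with fixed $\mathcal H$ and $\omega$, and with $B=B_0+\|w\|_\infty$ for a fixed $B_0$. Since $k\ge2$, this layer uses (4a). The claim follows from (13). ∎

*Proof of Proposition 1.* Put $W:=1+\sum_l|w_l|\in L^2(0,T)$, and use the new time $\theta(t):=\int_0^tW$. The inverse of $\theta$ is 1-Lipschitz, so the conditions on the reference, the widths and the law are preserved. The drifts become $(f_l+w_l)/W$ and the factors become $\gamma_{lj}/W$. Assumptions 1 and 2 hold for the transformed system.

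To check (5), let $s:=\int_{\tau-\sigma}^\tau W$. The transformed average over $[\theta(\tau)-s,\theta(\tau)]$ is at least $\underline\gamma\sigma/s$. Both profiles dominate a multiple of $1/d$. By the Cauchy–Schwarz inequality, the product in (5) is therefore at least a positive multiple of

$$\frac\sigma{s^2}\ge\Big(\int_{\tau-\sigma}^\tau W^2\Big)^{-1},$$

which tends to infinity as $\sigma\downarrow0$. Theorem 1 gives the first assertion.

For the second, let $\sigma=T-t$, and take $e_{11}=\beta_{11}-\sqrt\sigma$ near $T$, with the other entries of $e_1$ equal to zero. Then $\zeta=O(\sigma^{-1/2}\ln(1/\sigma))$. By (11), the construction of Lemma 2 produces a failure with disturbances in $L^p$ for every $p<2$. ∎

*Proof of Proposition 2.* The modified $\alpha_i$ is bounded and Lipschitz wherever the margins are bounded below. In step $i$ of Appendix A, it therefore suffices to show that $|\phi_i|$ is bounded.

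The signs of $\sin(2^j\theta)$, $j=1,\dots,n$, encode the first $n$ binary digits of $\theta/\pi$, so every sign pattern occurs on an interval. Hence there are $\theta_1<\theta_2$ and $c>0$ such that

$$(\Sigma_i)_{jj}\sin(2^j\theta)\ge c\quad\text{for all }j\text{ and all }\theta\in[\theta_1,\theta_2]+\pi\nu,\ \nu\in\mathbb N.$$

Under $\theta=\ln\ln(3+|\phi_i|)$, these intervals correspond to ranges $[\kappa_\nu,\kappa'_\nu]$ of $|\phi_i|$, with $\kappa_\nu\to\infty$ and $\kappa'_\nu/\kappa_\nu\to\infty$.

Suppose that $|\phi_i|$ is unbounded. For every large $\nu$, there is then a time interval on which it passes from $\kappa_\nu$ to $\kappa'_\nu$ without leaving this range. On that interval, (7) holds with effective factors in $[c\underline\gamma,\bar\gamma]$, and with $\mathcal H,\omega,B$ independent of $\nu$. By (13), $\kappa'_\nu\le C_*(B+\kappa_\nu)$, which is false for large $\nu$. ∎
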